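# Robust Instability Radius for Ring and Lattice Networks: The Role of Wave Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies translation-invariant networks with finite-range coupling, in which identical stable agents carry independent stable multiplicative perturbations. We compare the robust instability radius (RIR) with the modal bound $\varrho_+$, the largest inverse peak gain of an unstable mode. Near a simple oscillatory onset of instability, we determine when the two agree. Suppose the network is a ring and the critical wave has nonzero group velocity. Then $\varrho_+$ is a lower bound on the RIR in a range of gains independent of the size $n$. Generically it equals the RIR up to a relative error $O(n^{-2})$, which vanishes unless two modes are nearly tied. If the group velocity is zero, or the lattice has dimension at least two, the RIR of a large network is smaller than $\varrho_+$ by a fixed factor. For drifting rings near onset with an odd analytic softening nonlinearity, every perturbation below $\varrho_+$ leaves a periodic solution, with amplitude bounds independent of $n$. For two-way nearest-neighbor rings, we also prove away from onset that heterogeneous and homogeneous perturbations are equivalent as long as the cut ring is robustly stable. Under this condition we obtain the RIR in closed form for negative feedback rings of first order agents.

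## 1. Introduction

Oscillations in biological networks often originate from an unstable equilibrium. The Repressilator [1] and waves on a ring of coupled cells [2] are classical examples. Models of such systems omit much of the true dynamics, so one needs to know how much modeling error the oscillation tolerates.

Hara, Iwasaki and Hori [3] measured this tolerance by the robust instability radius (RIR), the least $H_\infty$ norm of a stable perturbation that stabilizes the equilibrium. Computing it is a minimum-norm version of strong stabilization [4], and the small gain argument gives only a lower bound. For a large network this bound is nearly useless. It is set by the mode closest to the imaginary axis, and tends to zero as the modes become dense. The natural scalable replacement, denoted by $\varrho_+$, uses the most robustly unstable mode instead. However, heterogeneous perturbations couple the modes, and $\varrho_+$ need not even be a lower bound.

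This leads to our question: "*Which property of a network makes the infinity norm of a single mode the correct margin, however many agents there are?*" Some answers are available. Scalar loops are treated through the phase change rate in [5]. For the one-way ring, [6] reduced heterogeneous perturbations to homogeneous ones by a geometric mean, and stated the exact RIR for first order agents. The recent papers [7, 8] complete this reduction and cover a class of higher order agents, as well as certain networks of rank one or two. The ring argument requires the perturbations to enter only through their product. This fails once every agent has a second neighbor.

We show that the product structure is not needed. What matters is that the unstable wave *drifts* along a one-dimensional network. All results concern stable strictly proper agents with multiplicative uncertainty.

- For a ring with any finite-range coupling, each regular mode gives a lower bound on the RIR, up to an explicit radius independent of the size and of the agent (Theorem 2).
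- Near a simple oscillatory onset, $\varrho_+$ gives the RIR of large networks asymptotically if and only if the dimension is one and the group velocity is nonzero. In that case it is generically exact at every size, apart from near ties between modes (Theorem 3, the main result).
- In the same drifting regime, with an odd analytic softening nonlinearity, *every* perturbation below $\varrho_+$ leaves a periodic solution with controlled frequency and amplitude (Theorem 4). This is a step toward the nonlinear theory set as a goal in [6].
- For two-way nearest-neighbor rings, the equivalence in [6, 7] holds far from onset, provided the cut ring is robustly stable (Theorem 1 and Proposition 2).

The key is to replace the geometric mean by a *holomorphic mean* adapted to the network, and to apply the Schwarz lemma. Several ingredients are borrowed. The all-pass construction comes from [3, 5]. Averaging logarithmic ratios of an eigenvector is familiar from non-Hermitian random chains [9, 10]. Instabilities that vanish when a ring is cut correspond to convective instabilities [11]. That heterogeneity can stabilize is known from amplitude death [12] and, for static parameters, from [13]. The treatment of higher harmonics follows the approach of [14].

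Section 2 formulates the problem and introduces holomorphic means. Section 3 constructs them for rings. Section 4 gives the exact RIR analysis, Section 5 treats periodic oscillations, and Section 6 concludes.

We write $\mathbf{RH}_\infty$ for the proper stable real rational functions, and CRHP for the closed right half plane. The norm of a perturbation is its $H_\infty$ norm. For $z\in\mathbb C^n$, $\langle z\rangle$ is the average of the entries and $\operatorname{Var}z:=\langle|z-\langle z\rangle|^2\rangle$. A scalar is identified with the corresponding constant vector.

## 2. Robust Instability for Ring and Lattice Networks

### 2.1 Problem formulation

The agents are indexed by $i\in\{1,\dots,n\}^d$ and described by

$$y_i=h(s)(1+\delta_i(s))u_i,\qquad u_i=(Ay)_i:=\mu\sum_{l\in\mathbb Z^d}a_l\,y_{i+l}. \tag{1}$$

Here $h\in\mathbf{RH}_\infty$ is nonzero and strictly proper, $\mu>0$, and only finitely many of the real numbers $a_l$ are nonzero. Shifting an index by $n$ in any coordinate multiplies $y_i$ by a fixed sign $\sigma=\pm1$. The case $d=1$ is a ring. Up to relabeling and sign changes, the negative feedback ring of [6] has $\sigma=-1$ and the single coefficient $a_1=1$.

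Let $\Delta=\operatorname{diag}(\delta_i)$ with $\delta_i\in\mathbf{RH}_\infty$. The network is stable if and only if

$$\det\big(I-h(s)(I+\Delta(s))A\big)\ne0\quad\text{in the CRHP}. \tag{2}$$

The RIR $\rho_*$ is the infimum of $\|\Delta\|$ subject to (2). The homogeneous RIR $\rho_h$ is the same infimum over $\Delta=\delta I$.

Put $a(\theta):=\sum_l a_le^{jl\cdot\theta}$ and $\lambda_\theta:=\mu a(\theta)$, with $\theta$ taken modulo $2\pi$. Let $\Theta_n$ be the grid of those $\theta$ whose coordinates satisfy $e^{jn\theta_k}=\sigma$. The waves $e^{j\theta\cdot i}$, $\theta\in\Theta_n$, are orthogonal eigenvectors of $A$ with eigenvalues $\lambda_\theta$. Define

$$g_\theta:=\frac{\lambda_\theta h}{1-\lambda_\theta h},\qquad \varrho_+:=\max_{\theta\in\Theta_n}\varrho_\theta,$$

where $\varrho_\theta:=1/\|g_\theta\|_{L_\infty}$ if $g_\theta$ has a pole in the open right half plane, and $\varrho_\theta:=0$ otherwise. Clearly $\rho_*\le\rho_h$, and Rouché's theorem gives $\varrho_+\le\rho_h$. The problem is to relate $\rho_*$ to $\varrho_+$.

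### 2.2 Preliminary analysis

Let $d=1$, and let $\Omega$ be an open disc or half plane. A *mean* on $\Omega$ is a holomorphic map $m:\Omega^n\to\Omega$ with $m(\zeta,\dots,\zeta)=\zeta$. It *represents* an eigenvalue $\lambda\in\Omega$ of $A$ if

$$m(z)=\lambda\ \Longrightarrow\ \det(\operatorname{diag}z-A)=0 .$$

**Lemma 1.** *A mean on $\Omega$ maps $D^n$ into $D$ for every closed disc $D\subset\Omega$.*

*Proof.* Take a Möbius map $\phi$ from $\Omega$ onto the unit disc that sends $D$ to $\{|\zeta|\le t\}$. We may assume $t>0$. For $z\in D^n$, the function

$$\zeta\mapsto\phi\Big(m\big(\phi^{-1}(\zeta\phi(z_1)/t),\dots,\phi^{-1}(\zeta\phi(z_n)/t)\big)\Big)$$

maps the unit disc into itself and fixes $0$. Apply the Schwarz lemma at $\zeta=t$. ∎

**Proposition 1.** *Let a mean on $\Omega$ represent $\lambda=\lambda_\theta\neq0$. Let $0<r\le1$ be such that $\lambda(1+\zeta)/(1+\zeta')\in\Omega$ whenever $|\zeta|,|\zeta'|<r$.*

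*(a) There is a holomorphic function $\hat\delta$ on $\{\delta\in\mathbb C^n:\|\delta\|_\infty<r\}$ such that $|\hat\delta|\le\|\delta\|_\infty$ and $\lambda(1+\hat\delta)$ is an eigenvalue of $(I+\operatorname{diag}\delta)A$.*

*(b) $\rho_*\ge\min\{\varrho_\theta,r\}$.*

*Proof.* (a) For $|\zeta|<r$, put $z_i=\lambda(1+\zeta)/(1+\delta_i)$. These points lie in the closed disc $\{\lambda(1+\zeta)/(1+\zeta'):|\zeta'|\le\|\delta\|_\infty\}$. By Lemma 1,

$$m(z)=\frac{\lambda(1+\zeta)}{1+\Phi(\zeta)},\qquad|\Phi(\zeta)|\le\|\delta\|_\infty,$$

with $\Phi$ holomorphic. By Rouché's theorem, $\zeta-\Phi(\zeta)$ has exactly one zero $\hat\delta$. It is simple, hence holomorphic in $\delta$. At $\zeta=\hat\delta$ we have $m(z)=\lambda$, so $\lambda(1+\hat\delta)(I+\operatorname{diag}\delta)^{-1}-A$ is singular.

(b) Let $\|\Delta\|<\min\{\varrho_\theta,r\}$ and evaluate $\hat\delta$ at $(\delta_i(s))$. On the imaginary axis, including infinity, $|\lambda h\hat\delta|<|1-\lambda h|$. Hence $1-\lambda h(1+\hat\delta)$ has a right half plane zero, as $1-\lambda h$ does. By (a), condition (2) fails there. ∎

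The Bauer–Fike theorem only places the perturbed eigenvalues in a union of discs. Statement (a) keeps an eigenvalue in one specified disc, however many other discs overlap it.

## 3. Ring Networks with Multiplicative Uncertainties

This section constructs two means. The first is global and applies to nearest-neighbor coupling. The second applies to any finite range.

### 3.1 Homogeneous equivalence for two-way rings

Let $n\ge3$ and $(Ay)_i=by_{i+1}+cy_{i-1}$ with $b,c\in\mathbb R$. Put $q:=bc$, and let $\Sigma$ be the segment joining $\pm2\sqrt q$. It is the limit of the spectra of the open chains obtained by cutting the ring.

**Lemma 2.** *Let $\Omega$ be an open half plane that is disjoint from $\Sigma$ and whose boundary touches $\Sigma$. There is a mean on $\Omega$ with*

$$\det(\operatorname{diag}z-A)=\det(m(z)I-A). \tag{3}$$

*The means for different half planes agree on their common domain and commute with complex conjugation.*

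*Proof.* Suppose that an $n$-periodic sequence of nonzero numbers satisfies

$$y_i=z_i-q/y_{i-1}. \tag{4}$$

The standard expansion of a periodic tridiagonal determinant reads

$$\det(\operatorname{diag}z-A)=\operatorname{tr}(M_n\cdots M_1)-\sigma(b^n+c^n),\qquad M_i:=\begin{bmatrix}z_i&-q\\1&0\end{bmatrix}.$$

Since $M_i(y_{i-1},1)^{\mathsf T}=y_{i-1}(y_i,1)^{\mathsf T}$ and $\det M_i=q$, the trace is $\prod y_i+q^n/\prod y_i$. Thus (3) holds with $m:=y_*+q/y_*$, where $y_*$ is a geometric mean of the $y_i$. If $q=0$, then $y_i=z_i$, and the geometric mean preserves $\Omega$.

Let $q\ne0$. Equation (4) is invariant under $(y,z,q)\mapsto(ty,tz,t^2q)$ for complex $t\neq0$. We may therefore assume

$$q=\kappa^2,\quad|\kappa|=1,\quad\alpha:=\Re\kappa\ge0,\quad\Omega=\{\Re z>2\alpha\}.$$

Define $U(y):=\Re y-\alpha$, $W(y):=\alpha-\Re(\kappa^2/y)$, and $\Pi:=\{U>0\}$. From $2\alpha\kappa=\kappa^2+1$ we get

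$$|y|^2W(y)=U(y)+\alpha|y-\kappa|^2, \tag{5}$$

so $W>0$ on $\Pi$. The real part of (4) is

$$U(y_i)=W(y_{i-1})+(\Re z_i-2\alpha). \tag{6}$$

Hence one step of (4) maps $\Pi$ into a strictly smaller half plane, and two steps map it into a compact subset of $\Pi$. The $n$-step map has a unique fixed point in $\Pi$, which is attracting and thus holomorphic in $z$. This defines the sequence $y_i$. Put $y_*:=\exp\langle\log y\rangle$. It lies in $\Pi$, because $\log\Pi=\{x+jx':|x'|<\pi/2,\ e^x\cos x'>\alpha\}$ is convex. If $z$ is constant, so is $y$ by uniqueness, and $m=z$.

We claim that $\log(W/U)$ is convex in $w=\log y$. Let $F:=1/(e^w-\kappa)$ and $P:=\Re F>0$. By (5),

$$\log(W/U)=\log(1+\alpha/P)-2\Re w .$$

We have $F'=-\kappa F(F+\bar\kappa)$, and so $F''/F'^2=1/F+1/(F+\bar\kappa)$. With $\zeta:=F'\xi$, the second derivative of $\log(W/U)$ in a direction $\xi\in\mathbb C$ equals

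$$\frac{\alpha}{P(P+\alpha)}\sum_{G\in\{F,\,F+\bar\kappa\}}\left(\frac{(\Re\zeta)^2}{\Re G}-\Re\frac{\zeta^2}{G}\right).$$

Each summand equals $(\Im(\zeta\bar G))^2/(|G|^2\Re G)\ge0$, which proves the claim.

By (6), $\prod U(y_i)>\prod W(y_i)$. Jensen's inequality gives $U(y_*)>W(y_*)$, that is, $\Re m>2\alpha$. Thus $m$ is a mean.

Finally, the derivative of $y^n+(q/y)^n$ with respect to $m=y+q/y$ is $n(y^n-(q/y)^n)/(y-q/y)$. It is nonzero off $\Sigma$, where $|y|\neq|q/y|$. So (3) determines $m$ near constant vectors, and the last assertion follows from the identity theorem. ∎

Let $r_0$ be the supremum of all $\rho\in[0,1)$ such that

$$1-\lambda h(s)(1+\zeta)\ne0\qquad(\lambda\in\Sigma,\ |\zeta|\le\rho,\ \Re s\ge0), \tag{7}$$

with $r_0:=0$ if there is none. This is a robust *stability* radius for the cut ring, uniform in its length.

**Theorem 1.** *For the two-way ring, every agent $h$ and every $n\ge3$,*

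$$\min\{\rho_*,r_0\}=\min\{\rho_h,r_0\}.$$

*In particular, $\rho_*\ge\min\{\varrho_+,r_0\}$.*

*Proof.* It suffices to show that $\rho_h\le\rho$ whenever some $\Delta$ of norm $\rho<r_0$ stabilizes. Where $h(s)\neq0$, put $z_i=1/(h(1+\delta_i))$. By (7), the disc $\{1/(h(s)(1+\zeta)):|\zeta|\le\rho\}$ avoids $\Sigma$, so it lies in a half plane of Lemma 2. By Lemma 1,

$$m(z)=\frac1{h(s)(1+\delta(s))},\qquad|\delta(s)|\le\rho .$$

With a slightly larger $\rho$, the construction extends to a neighborhood of the CRHP and of infinity. The zeros of $h$ are removable singularities of $\delta$. Thus $\delta$ is holomorphic on this neighborhood, and $\delta(\bar s)=\overline{\delta(s)}$. By (3),

$$\det(I-h(I+\Delta)A)=\frac{\prod_i(1+\delta_i)}{(1+\delta)^n}\det(I-h(1+\delta)A),$$

so $\delta I$ satisfies (2). The Taylor polynomials of $\delta$ in $(1-s)/(1+s)$ belong to $\mathbf{RH}_\infty$ and converge uniformly in the CRHP. They eventually satisfy (2), and hence $\rho_h\le\rho$. ∎

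For $c=0$ we have $r_0=1$, and we recover the equivalence in [6, 7].

### 3.2 Lower bound for arbitrary finite range

Return to (1) with $d=1$, and define the trigonometric polynomial

$$w_\theta(\xi):=\frac{\lambda_{\theta+\xi}-\lambda_\theta}{e^{j\xi}-1}.$$

Call $\theta$ *regular* if $\lambda_\theta\ne0$ and $w_\theta$ has no real zero. The second condition means that $a'(\theta)\ne0$ and that no other wave number has the same eigenvalue.

For regular $\theta$, let $\beta$ be the sum of the moduli of the Fourier coefficients of $1/w_\theta$. Put $L:=\max\{|l|:a_l\ne0\}$, $M:=\mu\sum l^2|a_l|$, and

$$R:=\min\Big\{\frac1{4L\beta},\frac1{8M\beta^2}\Big\},\qquad r_\theta:=\frac{R}{R+2|\lambda_\theta|}.$$

The radius $r_\theta$ does not depend on $n$, $\mu$ or $h$.

**Lemma 3.** *If $\theta\in\Theta_n$ is regular, then $\lambda=\lambda_\theta$ is represented by a mean on $\{|\zeta-\lambda|<R\}$.*

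*Proof.* For an $n$-periodic sequence $\eta$, define $x$ by

$$x_1=1,\qquad x_{i+1}=e^{j\theta+\eta_i}x_i . \tag{8}$$

Then $x_{i+l}/x_i=e^{jl\theta+(K_l\eta)_i}$, where $K_l$ is the convolution with symbol $(e^{jl\xi}-1)/(e^{j\xi}-1)$. It is a sum of $|l|$ signed shifts. With $\alpha_l:=\mu a_le^{jl\theta}$, the equations $\mu\sum_l a_lx_{i+l}=z_ix_i$ become

$$z=\sum_l\alpha_l\exp(K_l\eta)=:\lambda+B\eta+N(\eta), \tag{9}$$

where the exponential acts entrywise. The linear part $B$ has symbol $w_\theta$, so $\|B^{-1}\|\le\beta$ in both $\ell_\infty$ and $\ell_2$.

On the ball $\|\eta\|_\infty\le2\beta R$ we have $\|K_l\eta\|_\infty\le1/2$ for $|l|\le L$. The derivative of $N$ there has norm at most $2M\|\eta\|_\infty\le1/(2\beta)$, again in both norms. By contraction, (9) has a unique solution $\eta(z)$ in this ball when $\|z-\lambda\|_\infty<R$, and it is holomorphic in $z$. Any two points of the ball and their images under (9) satisfy

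$$\|\eta-\eta'\|\le2\beta\|z-z'\| \tag{10}$$

in both norms. By uniqueness, $\eta(z)$ is constant when $z$ is. Comparing $z$ with $\langle z\rangle$ gives $\operatorname{Var}\eta\le4\beta^2\operatorname{Var}z$.

Define $m(z):=\sum_l\alpha_le^{l\langle\eta\rangle}$. It fixes constants. Expand (9) about $\langle\eta\rangle$ and average. The linear terms cancel, and since $e^{1/2}/2<1$,

$$|\langle z\rangle-m|\le M\operatorname{Var}\eta\le\frac{\operatorname{Var}z}{2R}.$$

On the other hand,

$$|\langle z\rangle-\lambda|<\sqrt{R^2-\operatorname{Var}z}\le R-\frac{\operatorname{Var}z}{2R}.$$

Adding these gives $|m-\lambda|<R$, so $m$ is a mean.

If $m(z)=\lambda$, then (10), applied to the constants $\langle\eta\rangle$ and $0$, gives $\langle\eta\rangle=0$. Hence $x_{i+n}=\sigma x_i$, and $x$ is a null vector of $\operatorname{diag}z-A$. ∎

**Theorem 2.** *For every ring (1), every $n$ and every regular $\theta\in\Theta_n$,*

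$$\rho_*\ge\min\{\varrho_\theta,r_\theta\}.$$

*Proof.* If $|\zeta|,|\zeta'|<r_\theta$, then $|(1+\zeta)/(1+\zeta')-1|<2r_\theta/(1-r_\theta)=R/|\lambda_\theta|$. Apply Lemma 3 and Proposition 1. ∎

## 4. Exact RIR Analysis

We now compare these bounds with explicit stabilizing perturbations built from all-pass functions.

### 4.1 First order agents on a two-way ring

**Proposition 2.** *Consider the two-way ring with $h=1/(\tau s+1)$, $\tau>0$, $b,c\ge0$, $\sigma=-1$ and $n\ge3$. Let*

$$\varrho:=\frac{(b+c)\cos(\pi/n)-1}{\sqrt{b^2+c^2+2bc\cos(2\pi/n)}}.$$

*If $\varrho>0$ and $2\sqrt{bc}\,(1+\varrho)\le1$, then $\rho_*=\rho_h=\varrho_+=\varrho$.*

*Proof.* Scale time so that $\tau=1$. The assumptions give $b+c>1>4bc$, so $b\ne c$. Write the rightmost eigenvalues as $x_1\pm jy_1=R_1e^{\pm j\phi}$ with $0<\phi<\pi/2$. Their modal radius is $(x_1-1)/R_1=\varrho$. Also $r_0=\min\{1,1/(2\sqrt{bc})-1\}\ge\varrho$. By Theorem 1, it remains to prove $\rho_h\le\varrho$.

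Take $\delta=-\rho u$, with $u=(p-s)/(p+s)$ and $p=R_1(1+\cos\phi)$. An eigenvalue $\lambda=x+jy$ gives the polynomial

$$s^2+\big(1+p-(1+\rho)\lambda\big)s+p\big(1-(1-\rho)\lambda\big).$$

First let $\rho=\varrho$, and put

$$H:=1+p-(1+\varrho)x,\qquad H_0:=p\,\frac{1-\varrho}{1+\varrho},\qquad x_0:=\frac1{1-\varrho}.$$

At $x=x_1$ we have $H=p(1-\varrho)$, so $H>H_0>0$ for all modes. The Hurwitz test for complex quadratics then reduces to

$$y^2>Y(x):=\frac{(x-x_0)H^2}{(1+\varrho)(H-H_0)}. \tag{11}$$

Substitution gives $x_1-x_0=(1-\cos\phi)R_1\varrho/(1-\varrho)>0$ and $Y(x_1)=y_1^2$.

The eigenvalues lie on the ellipse $y^2=y_1^2+k(x_1^2-x^2)$, where $k=1-4bc/(b+c)^2>1-x_0/x_1$. Condition (11) is immediate for $x\le x_0$. For $x_0<x<x_1$, note that $H^2/(H-H_0)$ has derivative at most $1$ in $H$. Since $x-x_0<kx_1$,

$$Y(x)<y_1^2+(x-x_0)(x_1-x)<y_1^2+k(x_1^2-x^2)=y^2 .$$

So all modes except the rightmost pair are stable.

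For $\lambda=x_1+jy_1$, one root is $jy_1$ and the other has real part $-H$. At $s=jy_1$ we have $u=e^{-j\phi}$ and $u'/u=-1/R_1$. Differentiating $(s+1)/\lambda=1-\rho u$ gives $ds/d\rho=-R_1/(1-\varrho)<0$. Every $\rho$ slightly above $\varrho$ therefore stabilizes the network. ∎

For example, $b=2$ and $c=0.05$ satisfy the assumptions for all $n\ge3$, and $n=9$ gives $\rho_*\approx0.454$. For $c=0$ the formula becomes $\cos(\pi/n)-1/b$. With $b=K\mu$, this is the quantity $1/\|g_1\|_{L_\infty}$ in [6, Proposition 2], although the closed form printed there differs.

### 4.2 General agents and couplings near onset

Let $d$ be arbitrary and $\mu=1+\varepsilon$. We say that $\mu=1$ is a *simple oscillatory onset* if the following hold.

- **(H1)** For $\Re s\ge0$ and real $\theta$, the only solutions of $h(s)a(\theta)=1$ are $\pm(j\omega_0,\theta_0)$, where $\omega_0>0$.
- **(H2)** The number $q_0:=-h'(j\omega_0)/h(j\omega_0)$ has positive real part.
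- **(H3)** For the solution $s(\theta)$ near $j\omega_0$, the Hessian of $\Re s(\theta)$ at $\theta_0$ is negative definite.

Condition (H2) says that raising the gain destabilizes the critical wave. By (H1), $\nabla s(\theta_0)=jv$ with $v$ real. Up to sign, $v$ is the group velocity. Let $\varrho'\le\varrho_+$ be the largest $\varrho_\theta$ that remains after removing one maximizing pair $\pm\theta$, and let it be zero if nothing remains.

**Theorem 3.** *Assume (H1)–(H3). There are $\varepsilon_0,c_0,C>0$, depending only on $h$ and $a$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) Let $d=1$ and $v\ne0$. If $h(j\omega_0)\notin\mathbb R$, then for every $n$ with $\varrho_+>0$,*

$$\varrho_+\le\rho_*\le\rho_h\le\max\{\varrho_+,\ (1+C/n^2)\varrho'\}.$$

*In particular, $\rho_*=\rho_h=\varrho_+$ whenever $(1+C/n^2)\varrho'\le\varrho_+$. If $h(j\omega_0)\in\mathbb R$, then $\varrho_+\le\rho_*$ for every $n$, and $\rho_h\le(1+C\varepsilon)\varrho_+$ for $n\ge\varepsilon^{-2}$.*

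*(b) Let $d\ge2$ or $v=0$. Then for every $n\ge\varepsilon^{-2}$ we have $\varrho_+>0$ and*

$$\rho_*\le(1-c_0)\varrho_+\le(1-c_0)\rho_h .$$

*Consequently, $\rho_*/\varrho_+\to1$ as $\varepsilon\downarrow0$ with $n\ge\varepsilon^{-2}$ if and only if $d=1$ and $v\neq0$.*

*Proof.* Constants below are independent of $n$ and $\varepsilon$. Write $q_0=|q_0|e^{j\psi_0}$ and $\gamma:=\cos\psi_0>0$. Put

$$f(s,\theta):=\frac1{g_\theta(s)}=\frac1{\mu h(s)a(\theta)}-1 .$$

At the critical point with $\varepsilon=0$, we have $f=0$ and $f_s=q_0$. Outside any fixed neighborhood of the two critical points, $|f|$ is bounded below in the CRHP for small $\varepsilon$.

For $\theta$ near $\theta_0$, let $\omega(\theta)$ be the local minimizer of $|f(j\omega,\theta)|$. There we can write

$$f=-\tilde\varrho(\theta)e^{j\psi(\theta)},\qquad f_s=|f_s|e^{j\psi(\theta)},\qquad\tilde\varrho(\theta)\in\mathbb R. \tag{12}$$

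By the implicit function theorem, $\omega,\psi,\tilde\varrho$ are smooth in $(\theta,\varepsilon)$. The nearby pole of $g_\theta$ is $j\omega(\theta)+\tilde\varrho/|f_s|+O(\tilde\varrho^2)$, so its real part has the sign of $\tilde\varrho$. By (H3), $\tilde\varrho$ is uniformly strictly concave in $\theta$. Both $\tilde\varrho(\theta_0)$ and $\max\tilde\varrho$ equal $\gamma\varepsilon+O(\varepsilon^2)$.

Let $\varrho_1\ge\varrho_2$ be the two largest values of $\max\{\tilde\varrho,0\}$ on the grid points near $\theta_0$, with missing values set to zero. By (H1), $h(j\omega_0)$ is real exactly when $\theta_0=-\theta_0$ modulo $2\pi$. If it is not real, then $\varrho_+=\varrho_1$ and $\varrho'=\varrho_2$. If it is real, an unstable mode has two peaks, and $\varrho_\theta=\min|\tilde\varrho(\pm\theta)|$. In both cases,

$$\varrho_+\le\varrho_1\le\gamma\varepsilon+O(\varepsilon^2),\qquad\varrho_+=\gamma\varepsilon+O(\varepsilon^2)\ \text{ if }n\ge\varepsilon^{-2}. \tag{13}$$

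*Lower bound in (a).* Differentiating $h(s(\theta))a(\theta)=1$ gives

$$\frac{w_{\theta_0}(0)}{\lambda_{\theta_0}}=\frac{a'(\theta_0)}{ja(\theta_0)}=vq_0\ne0 . \tag{14}$$

With (H1), this shows that $\theta_0$ is regular. Hence $r_\theta$ is bounded below near $\pm\theta_0$. Theorem 2 and (13) give $\rho_*\ge\varrho_+$ for small $\varepsilon$.

*Upper bound in (a).* Let $\theta_*$ attain $\varrho_1>0$. Choose $u$ among $\pm1$ and $\pm(p-s)/(p+s)$, $p>0$, so that $u(j\omega(\theta_*))=e^{j\psi(\theta_*)}$. These functions have real poles, so they and their derivatives are uniformly bounded near $j\omega_0$.

Take $\delta=-\rho u$, with $\rho$ below a small constant. Up to conjugation, every CRHP root is the unique zero of $f(\cdot,\theta)+\rho u$ near $j\omega_0$, for some $\theta$ near $\theta_0$. This zero moves with velocity $-u/(f_s+\rho u')$, which is close to $-1/|q_0|$. If $\tilde\varrho(\theta)\le0$, it is stable for $\rho>0$. Otherwise it is stable beyond a crossing value $\rho=\kappa(\theta)=O(\varepsilon)$.

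Write the crossing frequency as $\omega(\theta)+\nu$, and the value of $u$ there as $e^{j(\psi(\theta)+\chi)}$. Then $\nu=O(\varepsilon)$, $|\chi|\le C(|\theta-\theta_*|+|\nu|)$, and by (12),

$$\kappa e^{j\chi}=\tilde\varrho(\theta)-j|f_s|\nu+O(\nu^2).$$

The imaginary part gives $|\nu|\le C\kappa|\chi|$, and hence $|\chi|\le C|\theta-\theta_*|$. The real part then gives

$$\kappa(\theta)\le\tilde\varrho(\theta)\big(1+C|\theta-\theta_*|^2\big).$$

In particular $\kappa(\theta_*)\le\varrho_1$. Now let $\theta=\theta_*\pm k\xi$, with $\xi=2\pi/n$ and $k\ge1$. Strict concavity and the maximality of $\theta_*$ give $\tilde\varrho(\theta)\le\varrho_2-c_1k(k-1)\xi^2$ for some $c_1>0$. Since $\varrho_2=O(\varepsilon)$ and $k^2-1\le2k(k-1)$,

$$\kappa(\theta)\le\varrho_2-c_1k(k-1)\xi^2+C\varrho_2k^2\xi^2\le\varrho_2(1+C\xi^2).$$

Thus $\rho_h\le\max\{\varrho_1,(1+C/n^2)\varrho_2\}$, after enlarging $C$. With (13), this proves (a).

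*Proof of (b).* We modulate the phase of the perturbation in a direction along which the wave does not drift. Let $Q(k):=-\frac12|q_0|\,k^{\mathsf T}s''(\theta_0)k$, whose real part is positive definite. There is a real $k_0\neq0$ with $v\cdot k_0=0$. Take it so small that

$$\Re\frac{\gamma^2}{2Q(k_0)}-\frac\gamma4\ge1 . \tag{15}$$

Choose $\xi\in(2\pi/n)\mathbb Z^d$ with $\xi=\sqrt\varepsilon\,k_0+O(\varepsilon^2)$, and put $\Gamma:=\operatorname{diag}(\cos\xi\cdot i)$. We shall fix a small $t>0$ and then take $\varepsilon\le t^6$ small. The $O$-constants do not depend on $t$. With all-pass functions $u_i$ as above, let

$$\delta_i:=-(1-t^3)\gamma\varepsilon\,u_i,\qquad u_i(j\omega_0)=e^{j(\psi_0+t\cos\xi\cdot i)} .$$

By (13), it suffices to show that this $\Delta$ stabilizes, since we can then take $c_0=t^3/2$.

Fix $s$ in the CRHP. By symmetry, assume $\Im s\ge0$. We must invert

$$T:=\varepsilon^{-1}e^{-j\psi_0}\big[(I+\Delta)^{-1}-hA\big]=X+V .$$

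Here $X$ is the Fourier multiplier and $V$ the diagonal matrix given by

$$X(\theta)=\varepsilon^{-1}e^{-j\psi_0}(1-h(s)\lambda_\theta)+\gamma,\qquad V_{ii}=(1-t^3)\gamma e^{-j\psi_0}u_i(s)-\gamma+O(\varepsilon).$$

Since $\|V\|<3$, we may assume that $|X(\theta)|<3$ for some $\theta\in\Theta_n$. For every such $\theta$, (H1) and (H2) give $s-s(\theta)=O(\varepsilon)$. As $\Re s\ge0$, (H3) gives $\theta=\theta_0+\sqrt\varepsilon\,k$ with $k=O(1)$. Hence $s=j\omega_0+O(\sqrt\varepsilon)$, and

$$V=j\gamma t\,\Gamma-\tfrac12\gamma t^2\Gamma^2+O(t^3),\qquad\|V\|\le2t .$$

For such $\theta$, Taylor expansion gives $X(\theta)=|q_0|(s-s(\theta))/\varepsilon+j\sin\psi_0+O(\sqrt\varepsilon)$. The same formula holds at $\theta\pm\xi$, because $v\cdot\xi=O(\varepsilon^2)$. Therefore

$$\Re X(\theta)\ge\Re Q(k)-O(\sqrt\varepsilon),\qquad X(\theta\pm\xi)=X(\theta)+Q(k\pm k_0)-Q(k)+O(\sqrt\varepsilon). \tag{16}$$

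Let $P$ project onto the modes with $|X(\theta)|\le4t$. By (16), these have $k=O(\sqrt t)$. For small $t$, their shifts by $\pm\xi$ and $\pm2\xi$ lie outside the range of $P$, and $X(\theta\pm\xi)=Q(k_0)+O(\sqrt t)$. Since $\Gamma$ is the average of the shifts by $\pm\xi$,

$$P\Gamma P=0,\qquad P\Gamma^2P=\tfrac12P,\qquad P\Gamma X^{-1}\Gamma P=\frac{P}{2Q(k_0)}+O(\sqrt t),$$

where $X^{-1}$ is taken on the complementary modes.

The compression of $T$ to the complementary modes has an inverse $Y$ with $\|Y\|\le1/(2t)$. The resolvent identity shows that $Y\Gamma P$ and $P\Gamma Y$ are $O(1)$, and then that $P\Gamma Y\Gamma P=P\Gamma X^{-1}\Gamma P+O(t)$. The Schur complement is therefore

$$PTP-PVYVP=PXP+t^2\Big(\frac{\gamma^2}{2Q(k_0)}-\frac\gamma4\Big)P+O(t^{5/2}).$$

By (15) and (16), its Hermitian part is positive definite on the range of $P$ for small $t$. Hence $T$ is invertible. ∎

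Both cases occur for simple rings. Take $h=8/(9(s+1))$ and $a(\theta)=e^{j\theta}-e^{2j\theta}$, so that each agent is activated by one neighbor and repressed by the next. Then $\cos\theta_0=1/4$, $\omega_0=\sqrt{15}/9$ and $v=16/9$, and (a) applies. For $h=4/(s+1)^3$ and the symmetric coupling $a(\theta)=-1-\cos\theta$, we have $\theta_0=0$, $\omega_0=\sqrt3$ and $v=0$, and (b) applies.

## 5. Persistence of Periodic Oscillations

An unstable equilibrium does not by itself imply a periodic orbit. For drifting rings near onset, the mean of Lemma 3 supplies one. Consider

$$y_i=h(1+\delta_i)\,\varphi(u_i),\qquad u=Ay, \tag{17}$$

where $\varphi$ is odd and real analytic near $0$, and $\varphi(u)=u-c_3u^3+O(u^5)$ with $c_3>0$. An example is $\tanh$.

**Theorem 4.** *Assume (H1)–(H3), $d=1$ and $v\ne0$. There are $\varepsilon_0,C>0$, depending only on $h$, $a$ and $\varphi$, with the following property. For $0<\varepsilon<\varepsilon_0$, every $n$, and every stable diagonal $\Delta$ with $\|\Delta\|<\varrho_+$, system (17) has a solution of period $2\pi/\omega$ such that*

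$$|u_i(t)-\Re(U_ie^{j\omega t})|\le C|U_i|^3,\qquad U_i\ne0,\qquad|\omega-\omega_0|\le C\sqrt\varepsilon,$$

$$\frac{\varrho_+-\|\Delta\|}{2c_3}\le\max_i|U_i|^2\le C\varepsilon .$$

*Proof. Step 1: higher harmonics.* Let $|\omega-\omega_0|\le\omega_0/2$ and $L_k:=Ah(jk\omega)(I+\Delta(jk\omega))$. We seek $u_i=\Re(U_ie^{j\omega t})+\tilde u_i$, where $\tilde u_i$ contains only odd harmonics with $|k|\ge3$. Their equations are

$$[\tilde u]_k=(I-L_k)^{-1}L_k\,[\varphi(u)-u]_k, \tag{18}$$

where $[\cdot]_k$ is the $k$th Fourier coefficient.

By (H1) and strict properness, $1-h(jk\omega)a(\theta)$ is bounded away from zero for these $k$ and for $\theta$ in a fixed complex strip. The corresponding inverse matrices thus decay exponentially off the diagonal, uniformly in $k$. The gain change and $\Delta$ add a banded matrix with entries $O(\varepsilon)$. By a Neumann series, all matrices in (18) are dominated entrywise by one matrix $G\ge0$ with

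$$\max_i\sum_{i'}G_{ii'}e^{\vartheta\operatorname{dist}(i,i')}\le C$$

for a fixed $\vartheta>0$, where dist is the distance on the ring.

Suppose that $U$ is small and that the moduli of neighboring entries differ by a factor at most $e^{\vartheta/3}$. Let $\|\cdot\|_W$ be the sum of the moduli of the Fourier coefficients, which is an algebra norm. In the norm $\max_i\|\tilde u_i\|_W/|U_i|^3$, the right side of (18) maps a fixed ball into itself, with Lipschitz constant $O(\max|U_i|^2)$. So (18) has a unique solution in this ball, and

$$[\varphi(u_i)]_1=\tfrac12(1+\mathcal N_i)U_i,\qquad\mathcal N_i(U,\omega)=-\tfrac34c_3|U_i|^2+O(|U_i|^4). \tag{19}$$

Set $\mathcal N(0,\omega)=0$. The map $\mathcal N$ is continuous, since $L_k\to0$ uniformly in $\omega$ as $|k|\to\infty$. It remains to solve $U=L_1(I+\operatorname{diag}\mathcal N)U$.

*Step 2: a finite-dimensional map.* Let $\theta=\theta_*$ attain $\varrho_1$, and write $\lambda,\omega_*,\psi$ for $\lambda_\theta,\omega(\theta),\psi(\theta)$. Since $\varrho_1>0$, we have $\theta-\theta_0=O(\sqrt\varepsilon)$. We shall choose $\Lambda\ge1$ large and then $\varepsilon$ small. Consider the compact convex set of $(\nu,\omega,\alpha)\in\mathbb C^n\times\mathbb R^2$ with

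$$\|\nu\|_\infty\le c_3\Lambda\varepsilon,\qquad|\omega-\omega_*|\le C_1\Lambda\varepsilon,\qquad0\le\alpha\le\sqrt{\Lambda\varepsilon}.$$

Apply Proposition 1(a) and Lemma 3 to $\delta_i':=(1+\delta_i(j\omega))(1+\nu_i)-1$. We obtain $\hat\delta$ and a vector $x$ of the form (8), both continuous in $(\nu,\omega)$, with

$$(Ax)_i=z_ix_i,\qquad z_i=\frac{\lambda(1+\hat\delta)}{1+\delta'_i},\qquad|\hat\delta|\le\|\Delta\|+2\|\nu\|_\infty . \tag{20}$$

Put $U:=\alpha Ax/\|Ax\|_\infty$. Both $z-\lambda$ and $\eta$ are $O(\Lambda\varepsilon)$, so Step 1 applies. Moreover $L_1(I+\operatorname{diag}\nu)U=h(j\omega)\lambda(1+\hat\delta)U$. We therefore need $\alpha>0$, $\nu=\mathcal N(U,\omega)$, and

$$E:=e^{-j\psi}\big(f(j\omega,\theta)-\hat\delta\big)=0 .$$

By (12),

$$e^{-j\psi}f(j\omega,\theta)=-\varrho_1+j|f_s|(\omega-\omega_*)+O(|\omega-\omega_*|^2). \tag{21}$$

Map $(\nu,\omega,\alpha)$ to $(\mathcal N(U,\omega),\ \omega-\Im E,\ \alpha-\Re E)$, and project the last two entries onto their intervals. By (19) and Brouwer's theorem, there is a fixed point. It satisfies $\nu=\mathcal N$. For $C_1$ large, independently of $\Lambda$, $\Im E$ has the sign of $\omega-\omega_*$ at both ends of the frequency interval. Hence $\Im E=0$ at the fixed point.

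*Step 3: the amplitude is interior.* Suppose $\alpha=0$. Then $\nu=0$ and $|\hat\delta|<\varrho_1\le|f|$. The numbers $e^{-j\psi}f$ and $e^{-j\psi}\hat\delta$ have equal imaginary parts. By (21), $\omega-\omega_*=O(\varrho_1)$, and the first number has negative real part. Thus $\Re E<0$, and the map increases $\alpha$, a contradiction.

Suppose $\alpha^2=\Lambda\varepsilon$. Let $i$ maximize $|x_i|$, so that $\Re\eta_{i-1}\ge0\ge\Re\eta_i$. Since $\eta=O(\Lambda\varepsilon)$, (19) gives

$$\nu_{i'}=-\tfrac34c_3\Lambda\varepsilon+O\big(\Lambda^2\varepsilon^2(1+\operatorname{dist}(i,i'))\big).$$

By (9) and (20),

$$\eta=\lambda B^{-1}(\hat\delta-\nu)+O(\varepsilon)+O(\Lambda^2\varepsilon^2).$$

The term $O(\varepsilon)$ comes from $\Delta$, and its constant does not depend on $\Lambda$. The kernel of $B^{-1}$ decays exponentially and sums to $1/w_\theta(0)$. Using (14), both $\eta_{i-1}$ and $\eta_i$ equal

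$$\frac{e^{-j\psi}}{v|q_0|}\Big(\hat\delta+\tfrac34c_3\Lambda\varepsilon\Big)+O(\varepsilon),$$

once $\varepsilon$ is small in terms of $\Lambda$. Their real parts have opposite weak signs, so the real part of the displayed expression is $O(\varepsilon)$. With (21), this gives $\Re E=\tfrac34c_3\gamma\Lambda\varepsilon+O(\varepsilon)$, which is positive for large $\Lambda$. The map then decreases $\alpha$, again a contradiction.

Hence $0<\alpha^2<\Lambda\varepsilon$ and $E=0$, which gives the periodic solution. Finally, (20) and $\|\nu\|_\infty\le c_3\alpha^2$ yield

$$\varrho_+\le\varrho_1\le|f|=|\hat\delta|\le\|\Delta\|+2c_3\alpha^2 .\qquad∎$$

No bound on the order or bandwidth of $\Delta$ is needed. By Theorem 3(a), the radius $\varrho_+$ is also, up to the error stated there, the point at which a perturbation can first stabilize the equilibrium.

## 6. Conclusion

We have determined when the infinity norm of one mode measures robust instability in large translation-invariant networks near a simple oscillatory onset. It does so for rings whose critical wave drifts, and it fails by a fixed factor for all other rings and lattices. In the drifting case with a softening nonlinearity, the same number guarantees a periodic solution under every smaller perturbation. For two-way rings, homogeneous equivalence holds throughout the range in which the cut ring is robustly stable.

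Theorems 3 and 4 are local in the gain, though uniform in the network size. They exclude onset at zero frequency, whereas Theorems 1 and 2 and Proposition 2 have no such restriction. Questions left open include (i) the largest gain range on which $\varrho_+$ is exact for a given ring, (ii) the limiting value of $\rho_*/\varrho_+$ in case (b) of Theorem 3, and (iii) the stability of the periodic solutions in Theorem 4.
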